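\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Val}{\overline{V}}

\title{A Short Proof that Coordination Benefits\\ Value-Maximizing Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Auto-bidders run by one agency or advertiser can avoid competing with each other by letting only the member with the highest value bid. Guan, Zhang, Feng, and Lin (ICML 2026) proved that, in repeated second-price auctions with Return-on-Spend (RoS) constraints, this rule gives a coalition of mirror-descent bidders asymptotically at least as much value as independent bidding. Their proof determines where the bidders' multipliers settle. We give a much shorter proof that needs no convergence analysis of the multipliers. It rests on one deterministic estimate of a Riemann sum, applied once to each scenario. The proof covers every Legendre mirror map and every bounded distribution of outside bids, including distributions with atoms. We also recover their theorems on RoS compliance, optimality, and asymmetric bidders, in a few lines each.
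\end{abstract}

\section{Introduction}

Online advertisers commonly delegate their bidding to algorithms that maximize value subject to a Return-on-Spend (RoS) constraint. A standard algorithm of this kind bids above its value by an amount controlled by a Lagrange multiplier, and it updates the multiplier by mirror descent \cite{BLM,FPW}. When several such auto-bidders have a common owner, they raise each other's prices, so the owner has a reason to coordinate them.

Guan, Zhang, Feng, and Lin \cite{GZFL} studied the rule under which only the coalition member with the highest value enters each auction. Their main theorem on value \cite[Theorem~4.1]{GZFL} says that, \emph{for bidders with i.i.d.\ values and for any Legendre mirror map, the long-run value of the coalition is at least as large under coordination as under independent bidding.} The proof takes ten lemmas. It defines a reference multiplier $\lambda_\star$ from a strictly monotone utility curve and shows that the coordinated multipliers spend most rounds near $\lambda_\star$, using different potential functions for $\lambda_\star>0$ and $\lambda_\star=0$. It then bounds the independent value by a dual optimum, and matches the two sides by strong duality.

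In this work, we compare both scenarios directly with the dual optimum. The obstacle to doing so by the usual primal-dual argument is that the multipliers are unbounded, and a general Legendre map gives no control over how far they move in one round. We remove this obstacle by capping the multipliers at a level $L$, in the analysis only. A capped multiplier is a uniformly continuous function of the bidder's rescaled cumulative utility. The sum of the bidder's utilities, weighted by its capped multipliers, is therefore a Riemann sum that can be evaluated up to $o(T)$ over $T$ rounds.

Our main contribution is the resulting proof of the value theorem (Theorem~\ref{thm:value}), given in full in Section~\ref{sec:proof}. Its only lemma is the Riemann-sum estimate. The upper half of the estimate shows that coordinated bidders reach the dual optimum, and the lower half shows that independent bidders cannot exceed it. The reference multiplier, the monotonicity calculation, the two occupation bounds, and strong duality all drop out. So does the hypothesis that the outside bid has a positive density, which is used in \cite[Lemma~B.1]{GZFL}. In particular, our proof allows the atom created by a reserve price.

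For completeness, we also prove the other four theorems of \cite{GZFL}, and we keep their numbering. The two on RoS compliance (Theorems~\ref{thm:ros} and~\ref{thm:asym-ros}) follow from a pointwise inequality. The two on optimality (Theorems~\ref{thm:opt} and~\ref{thm:asym-value}), originally proved by separate concentration arguments, follow from inequalities already obtained in Section~\ref{sec:proof}.

\subsection{Related Work}

Collusion in second-price auctions is a classical topic \cite{GM}. In advertising markets, Decarolis et al.\ \cite{DGP} analyzed bidding through a common agency, and Chen et al.\ \cite{Chen} designed coordinated algorithms for budget-constrained utility maximizers. The closest work is that of Guan et al.\ \cite{GZFL}. The model and the theorems below are theirs, apart from the small strengthenings that we point out. We also keep their idea of bounding the independent coalition by weak duality for a virtual buyer who has the highest value and pays only the outside bid. Section~\ref{sec:ros} condenses their argument and uses their counterexample.

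Our lower bound follows the primal-dual template of Balseiro et al.\ \cite{BLM}. Feng et al.\ \cite{FPW} adapted that template to a single RoS-constrained bidder. They bound the regret by the multiplier-weighted sum of utilities and control this sum by a calculation specific to the entropy map. Lucier et al.\ \cite{LPSZ} obtained welfare guarantees for interacting auto-bidders that likewise do not require convergence.

The comparison of a regret sum with an integral comes from the continuous-time analysis of online learning by Sorin \cite{Sorin} and by Kwon and Mertikopoulos \cite{KM}. Lemma~\ref{lem:riemann} is a one-dimensional version of it, with uniform continuity in place of the Lipschitz bound that strong convexity provides. For algorithms that confine the multiplier to an interval, it is standard to obtain value and feasibility guarantees from the two endpoints; see \cite{Hu} for a recent example with RoS constraints. What we add is that a cap imposed only in the analysis makes these tools work for arbitrary Legendre maps and for both coalition scenarios. None of the cited results is used in our proofs.

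\section{Model: Auto-Bidders in a Coalition}
\label{sec:model}

\paragraph{Repeated Auctions.}
A coalition of $N\ge2$ bidders takes part in $T$ second-price auctions. In round $t$, bidder $i\in[N]$ has a value $v_{i,t}$ drawn from a continuous distribution $F$ on $[0,B]$. The highest outside bid $d_t$ is drawn from an arbitrary distribution $D$ on $[0,B]$. All draws are independent. Bidder $i$ bids $b_{i,t}$, and the highest coalition bid wins if it is at least $d_t$, with ties inside the coalition broken arbitrarily. Let $x_{i,t}\in\{0,1\}$ indicate that $i$ wins, and let $x_t=\sum_i x_{i,t}\in\{0,1\}$.

\paragraph{Value and RoS Constraint.}
The coalition's value in round $t$ is $V_t=\sum_i v_{i,t}x_{i,t}$. The utility and cumulative utility of bidder $i$ are
\[
u_{i,t}=x_{i,t}\Big(v_{i,t}-\max\big\{d_t,\max_{j\ne i}b_{j,t}\big\}\Big),
\qquad
U_{i,t}=\sum\nolimits_{r=1}^t u_{i,r}.
\]
Each bidder seeks to maximize its total value subject to the RoS constraint $U_{i,T}\ge0$. We write $\Val_T=\frac1T\sum_{t=1}^T\E[V_t]$ for the coalition's expected value per round.

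\paragraph{Two Bidding Scenarios.}
Every bidder runs an algorithm $A$ that maps its own history and current value to a bid. We consider algorithms that \emph{overbid}, meaning that they always return at least the current value. Under \emph{independent bidding}, all bidders submit the bids returned by $A$. Under \emph{coordinated bidding}, the \emph{active} bidder $i_t=\arg\max_i v_{i,t}$ submits the bid returned by $A$, and the others bid $0$. Superscripts $I$ and $C$ mark the two scenarios. We discard the null event that some values are tied or zero.

\paragraph{Notation.}
Let $v_t$ and $v'_t$ be the largest and second-largest values in round $t$, and let
\[
s_t=v_t-d_t\in[-B,B]
\]
be the \emph{surplus}. We omit $t$ when only the distribution matters, and write $(z)_+=\max\{z,0\}$. A winner has value at most $v_t$ and pays at least $d_t$. Hence, whatever the bids,
\begin{equation}\label{eq:basic}
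V_t\le v_tx_t
\qquad\text{and}\qquad
u_{i,t}\le s_tx_{i,t},
\end{equation}
and both are equalities under coordinated bidding. By symmetry, $i_t$ is uniform on $[N]$ and independent of $(v_t,v'_t,d_t)$.

\section{Coordination Improves RoS Compliance}
\label{sec:ros}

We begin with the comparison of utilities, which is not needed for the proof of the value theorem. Define
\[
Z_t=(v'_t-d_t)_+-(d_t-v_t)_+,
\qquad
\Delta=\E[Z_t].
\]

\begin{theorem}[Guan et al.\ \cite{GZFL}]\label{thm:ros}
For every overbidding algorithm and every bidder $i$,
\[
\E\big[U^C_{i,T}-U^I_{i,T}\big]\ge \tfrac{T\Delta}{N}.
\]
Thus coordination weakly benefits every bidder if $\Delta\ge0$. If $\Delta<0$, some overbidding algorithm makes the left side negative for every $i$ and all sufficiently large $T$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:ros}}

We prove the inequality here and give the counterexample in Appendix~\ref{app:negative}.

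\begin{lemma}\label{lem:pointwise}
For every overbidding algorithm, $u^C_{i,t}-u^I_{i,t}\ge \ind\{i=i_t\}\,Z_t$.
\end{lemma}

\begin{proof}
If $i\ne i_t$, then $u^C_{i,t}=0$. Also $u^I_{i,t}\le0$, because bidder $i_t$ bids at least $v_t\ge v_{i,t}$.

If $i=i_t$, then under coordination $i$ wins whenever $s_t\ge0$, and under independent bidding its price is at least $\max\{v'_t,d_t\}$. So
\[
u^C_{i,t}\ge s_t,
\qquad
u^I_{i,t}\le\big(v_t-\max\{v'_t,d_t\}\big)_+=(s_t)_+-(v'_t-d_t)_+ .
\]
The difference of these two bounds is $Z_t$.
\end{proof}

By symmetry, $\E[\ind\{i=i_t\}Z_t]=\Delta/N$. Summing over $t$ gives the inequality in Theorem~\ref{thm:ros}.

\section{Coordination Raises Total Value}
\label{sec:value}

We now turn to the main theorem, which concerns the following class of algorithms.

\begin{definition}[Mirror-descent auto-bidder]\label{def:md}
A \emph{Legendre mirror map} is a strictly convex $C^1$ function $h:(0,\infty)\to\R$ whose derivative maps $(0,\infty)$ onto $\R$. The associated auto-bidder starts from $\lambda_{i,1}=1$, returns the bid $(1+1/\lambda_{i,t})v_{i,t}$ in round $t$, and updates
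\[
\lambda_{i,t+1}=\arg\min_{\lambda>0}\Big\{\frac{u_{i,t}}{\sqrt T}\,\lambda+h(\lambda)-h(\lambda_{i,t})-h'(\lambda_{i,t})(\lambda-\lambda_{i,t})\Big\}.
\]
\end{definition}

Our benchmark is the dual optimum for a single buyer with value $v$ and price $d$:
\[
R(\lambda)=\E\big[(v+\lambda s)_+\big],
\qquad
R^\star=\inf_{\lambda>0}R(\lambda).
\]

\begin{theorem}[Guan et al.\ \cite{GZFL}; here for arbitrary $D$]\label{thm:value}
If the bidders run mirror descent with any Legendre mirror map, then
\[
\lim_{T\to\infty}\Val^C_T~=~R^\star~\ge~\limsup_{T\to\infty}\Val^I_T .
\]
In particular, $\liminf_{T\to\infty}\big(\Val^C_T-\Val^I_T\big)\ge0$.
\end{theorem}

\begin{remark}
The last inequality is displayed with ``$\lim$'' in \cite[Theorem~4.1]{GZFL}. What is proved there is the bound on the lower limit stated above (see Step~4 of their Appendix~B.1). Neither proof shows that $\Val^I_T$ converges.
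\end{remark}

\subsection{Proof of Theorem \ref{thm:value}}
\label{sec:proof}

The first-order condition for the update is $h'(\lambda_{i,t+1})=h'(\lambda_{i,t})-u_{i,t}/\sqrt T$. Hence, in either scenario,
\begin{equation}\label{eq:closed}
\lambda_{i,t}=\Lambda\big(U_{i,t-1}/\sqrt T\big),
\qquad\text{where}\quad
\Lambda(y)=(h')^{-1}\big(h'(1)-y\big).
\end{equation}
The function $\Lambda$ is continuous on $\R$ and decreases from $\infty$ to $0$. Fix a cap $L>0$ and let $f=\min\{\Lambda,L\}$, so that $f$ is continuous with $f(-\infty)=L$ and $f(+\infty)=0$.

\begin{lemma}[Riemann sum]\label{lem:riemann}
There is a sequence $\varepsilon_T\to0$, depending only on $h$, $B$, and $L$, such that all real numbers $S_0=0,S_1,\dots,S_T$ with $|S_t-S_{t-1}|\le B$ satisfy
\[
\bigg|\sum_{t=1}^T f\big(S_{t-1}/\sqrt T\big)\,(S_t-S_{t-1})~-~L\min\{S_T,0\}\bigg|\le\varepsilon_TT .
\]
\end{lemma}

\begin{proof}
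Since $f$ has finite limits at $\pm\infty$, it is uniformly continuous. Let $\omega$ be its modulus of continuity. The $t$-th summand is within $B\,\omega(B/\sqrt T)$ of the oriented integral $\int_{S_{t-1}}^{S_t}f(z/\sqrt T)\,\mathrm dz$. These integrals add up to $\int_0^{S_T}f(z/\sqrt T)\,\mathrm dz$, whereas $L\min\{S_T,0\}=\int_0^{S_T}L\,\ind\{z<0\}\,\mathrm dz$. As $|S_T|\le BT$, the substitution $z=Tw$ gives the stated bound with
\[
\varepsilon_T=B\,\omega\big(B/\sqrt T\big)+\int_{-B}^{B}\big|f(w\sqrt T)-L\,\ind\{w<0\}\big|\,\mathrm dw .
\]
The integrand is at most $L$ and tends to $0$ for each $w\ne0$, so $\varepsilon_T\to0$.
\end{proof}

\subsubsection*{Step 1: Coordinated value is at least $R^\star$}

Consider coordinated bidding. The active bidder wins exactly when $(1+1/\lambda_{i_t,t})v_t\ge d_t$, that is, when $v_t+\lambda_{i_t,t}s_t\ge0$. Its capped multiplier $\ell_t=\min\{\lambda_{i_t,t},L\}$ satisfies
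\begin{equation}\label{eq:cap}
(v_t+\ell_ts_t)\,x_t~\ge~(v_t+\ell_ts_t)_+-B\,\ind\{-B/L<s_t<0\}.
\end{equation}
Indeed, $v_t+\ell_ts_t$ lies between $v_t$ and $v_t+\lambda_{i_t,t}s_t$, so it is non-negative if $x_t=1$. The left side of \eqref{eq:cap} therefore equals $(v_t+\ell_ts_t)_+$ unless $v_t+\lambda_{i_t,t}s_t<0<v_t+\ell_ts_t$. In that case $\ell_t=L$ and $-B/L<s_t<0$, so the left side is $0$ and the right side is at most $v_t-B\le0$.

Only the active bidder's cumulative utility changes in round $t$, and it changes by $s_tx_t\in[-B,B]$. By \eqref{eq:closed} and Lemma~\ref{lem:riemann}, applied to each sequence $(U_{i,t})_t$,
\[
\sum_{t=1}^T\ell_ts_tx_t=\sum_{i=1}^N\sum_{t=1}^Tf\big(U_{i,t-1}/\sqrt T\big)(U_{i,t}-U_{i,t-1})\le N\varepsilon_TT .
\]
Since $V_t=v_tx_t$, averaging \eqref{eq:cap} over $t$ and taking expectations yields
\begin{equation}\label{eq:lower}
\Val^C_T~\ge~\frac1T\sum_{t=1}^T\E\big[(v_t+\ell_ts_t)_+\big]-B\Pr[-B/L<s<0]-N\varepsilon_T .
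\end{equation}
Now $\ell_t$ is determined by $i_t$ and the earlier rounds, and these are jointly independent of $(v_t,s_t)$. So each expectation in \eqref{eq:lower} equals $\E[R(\ell_t)]\ge R^\star$. Let $T\to\infty$ and then $L\to\infty$. The events $\{-B/L<s<0\}$ decrease to the empty set, and we obtain $\liminf_T\Val^C_T\ge R^\star$.

\subsubsection*{Step 2: Value in either scenario is at most $R^\star$}

Consider either scenario, and let $W_{i,t}=\sum_{r=1}^ts_rx_{i,r}$. By \eqref{eq:basic} we have $W_{i,t}\ge U_{i,t}$. As $\Lambda$ is decreasing, \eqref{eq:closed} gives
\[
0\le f\big(W_{i,t-1}/\sqrt T\big)\le\lambda_{i,t}.
\]
If bidder $i$ wins round $t$, then $d_t\le b_{i,t}\le v_t+B/\lambda_{i,t}$, so $s_t\ge-B/\lambda_{i,t}$. The sequence $(W_{i,t})_t$ has steps of size at most $B$, so Lemma~\ref{lem:riemann} shows that
\[
L\,W_{i,T}+\varepsilon_TT~\ge~\sum_{t=1}^Tf\big(W_{i,t-1}/\sqrt T\big)\,s_tx_{i,t}~\ge~-B\sum_{t=1}^Tx_{i,t}.
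\]
Summing over $i$ gives $\frac1T\sum_ts_tx_t\ge-(B+N\varepsilon_T)/L$. On the other hand, for every $\lambda>0$, \eqref{eq:basic} implies the weak duality inequality
\begin{equation}\label{eq:weak}
V_t~\le~v_tx_t~\le~(v_t+\lambda s_t)_+-\lambda s_tx_t .
\end{equation}
Averaging over $t$ and taking expectations, we get $\Val_T\le R(\lambda)+\lambda(B+N\varepsilon_T)/L$. Let $T\to\infty$, then let $L\to\infty$, and finally take the infimum over $\lambda$. This gives $\limsup_T\Val_T\le R^\star$ in both scenarios, which together with Step~1 proves Theorem~\ref{thm:value}. \qed

\subsection{Comparison with Other Mechanisms}

A \emph{coordination mechanism} $\mathcal G$ is any rule that chooses the $N$ bids from the current values and the history. Part (i) below is \cite[Theorem~4.2]{GZFL} under a weaker hypothesis. Part (ii) records what the same benchmark gives without that hypothesis.

\begin{theorem}\label{thm:opt}
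Coordinated mirror descent satisfies $\liminf_{T\to\infty}\big(\Val^C_T-\Val^{\mathcal G}_T\big)\ge0$ in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\mathcal G$ is arbitrary and $\E[s]\ge0$, which holds whenever $\Delta\ge0$;
\item $\mathcal G$ has sublinear total RoS violation in expectation, that is, $\E\big[\sum_iU^{\mathcal G}_{i,T}\big]\ge-o(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:value}, it suffices to show that $\limsup_T\Val^{\mathcal G}_T\le R(\lambda)$ for every $\lambda>0$.

(i) We have $R(\lambda)\ge\E[v]+\lambda\E[s]\ge\E[v]\ge\Val^{\mathcal G}_T$. Moreover, $v'_t\le v_t$ gives $Z_t\le s_t$, so $\Delta\le\E[s]$.

(ii) Inequalities \eqref{eq:basic} and \eqref{eq:weak} hold for arbitrary bids. They give $\Val^{\mathcal G}_T\le R(\lambda)-\frac\lambda T\,\E\big[\sum_iU^{\mathcal G}_{i,T}\big]\le R(\lambda)+o(1)$.
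\end{proof}

\section{Extension to Asymmetric Bidders}
\label{sec:asym}

Suppose now that each bidder $i$ draws its values from its own continuous distribution $F_i$ on $[0,B]$, with all draws still independent. Lemma~\ref{lem:pointwise} and inequality \eqref{eq:lower} did not use symmetry, so both remain valid.

\paragraph{Utility of the coalition.}
The utility comparison now holds for the coalition as a whole.

\begin{theorem}[Guan et al.\ \cite{GZFL}]\label{thm:asym-ros}
For every overbidding algorithm,
\[
\E\Big[\sum\nolimits_iU^C_{i,T}\Big]\ge\E\Big[\sum\nolimits_iU^I_{i,T}\Big]+T\Delta .
\]
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:pointwise} over $i$ and $t$, and take expectations.
\end{proof}

\paragraph{Value of the coalition.}
Let $\Delta_i=\E[s_t\,\ind\{i_t=i\}]$. The next statement is proved in \cite[Theorem~5.2]{GZFL} under the strict inequalities $\Delta_i>0$.

\begin{theorem}\label{thm:asym-value}
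If $\Delta_i\ge0$ for all $i$, then coordinated mirror descent satisfies
\[
\liminf_{T\to\infty}\big(\Val^C_T-\Val^{\mathcal G}_T\big)\ge0
\]
for every coordination mechanism $\mathcal G$, including independent bidding.
\end{theorem}

\begin{proof}
Each $\lambda_{i,t}$ is independent of the draws in round $t$, so
\[
\E\big[(v_t+\ell_ts_t)_+\big]\ge\E[v]+\sum\nolimits_i\E\big[\min\{\lambda_{i,t},L\}\big]\,\Delta_i\ge\E[v].
\]
Insert this in \eqref{eq:lower}, and let $T\to\infty$ and then $L\to\infty$. We get $\liminf_T\Val^C_T\ge\E[v]$, while $\Val^{\mathcal G}_T\le\E[v]$ for every $T$ by \eqref{eq:basic}.
\end{proof}

\section{Discussion}

We have derived the value theorem of Guan et al.\ from one deterministic estimate and one consequence of symmetry: the identity of the active bidder reveals nothing about the highest value or the outside bid. Mirror descent enters only through \eqref{eq:closed}. The longer analysis in \cite{GZFL} also describes where the multipliers concentrate. Our proof does not provide this information, and it shows that the comparison of values does not depend on it.

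The proof leaves two questions unanswered:
\begin{itemize}[leftmargin=1.5em]
\item \emph{Size of the gain:} We bound the independent value only from above. When does it converge, and how far below $R^\star$ does it lie?
\item \emph{General asymmetry:} Inequality \eqref{eq:lower} holds for all $F_1,\dots,F_N$, but without symmetry $\ell_t$ may be correlated with $(v_t,s_t)$. Which conditions weaker than $\min_i\Delta_i\ge0$ still ensure that coordination does not reduce value?
\end{itemize}

\appendix

\section{The Counterexample for Theorem \ref{thm:ros}}
\label{app:negative}

We use the algorithm of \cite[Appendix~A.2]{GZFL}, which returns $B$ if the bidder has ever submitted a zero bid and returns the current value otherwise.

Under independent bidding no zero bid occurs, so everyone bids truthfully. The upper bounds on $u^I_{i,t}$ in the proof of Lemma~\ref{lem:pointwise} are then equalities. Under coordination, an active bidder who was inactive in some earlier round bids $B$, wins, and receives exactly $s_t$. So Lemma~\ref{lem:pointwise} holds with equality for bidder $i$ in round $t$ unless $i_1=\dots=i_t=i$. This event has probability $N^{-t}$, and on it the two sides differ by $(s_t)_+-s_t\le B$. Hence
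\[
\E\big[U^C_{i,T}-U^I_{i,T}\big]\le\frac{T\Delta}{N}+B\sum_{t\ge1}N^{-t}=\frac{T\Delta}{N}+\frac{B}{N-1}.
\]
If $\Delta<0$, the right side is negative for all sufficiently large $T$. \qed

\end{document}
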